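# Asynchronous Policy Iteration in Random Order Can Take Exponential Time Unless the Actor Goes First

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous policy iteration is the basic model of an actor-critic learner: a policy and a value table are updated one state at a time. A malicious update order has been known since 1993 to make it cycle. Randomizing the order restores convergence with probability one, but whether it does so in polynomial time has remained open. We show that it does not. Fix any discount factor above $1/2$, any constant critic step size, and any positive probability that a critic update is not immediately preceded by an actor update. There are then $n$-state MDPs with boundedly many actions on which the method, started from the zero table with uniformly random states and exact backups, keeps a constant error for $e^{\Omega(n)}$ updates. If the actor always goes first, or the discount factor is below $1/2$, then $O(n\log n)$ updates suffice. The proof shows that a greedy actor can find rare unfavorable update orders among many random ones and spread their effect.

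## 1 Introduction

Actor-critic methods interleave policy evaluation with policy improvement. When each step is applied to all states together, any number of evaluation steps per improvement gives geometric convergence [1]. Learning systems update a few states at a time, and Williams and Baird [2] studied asynchronous policy iteration as a model of them. They showed that for discount factors above $1/2$, a carefully chosen order can prevent convergence even though every update occurs infinitely often.

Several remedies are known. One can start from a pessimistic table that satisfies a monotonicity condition [2, 3], or change the evaluation step [4]. One can separate the time scales, making either the actor [5] or the critic [6] slow. Recent finite-time analyses likewise prescribe the step sizes or the number of critic steps [7, 8]. The remedy that changes neither the updates nor the initialization is to randomize the order, which gives convergence with probability one (see [2] and [9, Section 2.6]). That argument waits for a long run of favorable updates, so it yields only an exponential bound. To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound was known. Lower bounds for Howard's policy iteration [10, 11] do not help, since that algorithm is polynomial at every fixed discount factor [12].

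We start from an observation of Xie and Song [13] about federated PPO. For an isolated learner, "actor, then critic" and "critic, then actor" generate the same alternating sequence. Once other learners modify the shared parameters between its turns, they become different algorithms, and updating the actor first ties it to the shared critic. We apply this view to a single MDP and treat each state as a learner. If the actor goes first, every backup is determined by the current shared table. Otherwise, a private and outdated decision survives the intervening updates. The question is whether random timing removes the effect of these decisions. Our contributions are as follows.

- We prove an $e^{\Omega(n)}$ lower bound for asynchronous policy iteration in uniformly random order. It holds for every discount factor above $1/2$, every constant critic step size, and every fixed mixture of update orders in which the critic sometimes goes first.
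- We show that the bound is nearly tight and that its conditions are needed. In particular, exchanging two consecutive operations changes the worst-case running time from $\Theta(n\log n)$ to exponential.
- We introduce a construction in which greedy action selection does the work of a malicious scheduler.

## 2 Problem Formulation

This section defines the algorithm and its running time.

### 2.1 MDP, Actor, and Critic

Consider an MDP with $n$ states, finite action sets, costs $c(s,a)\in[0,1]$, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. We write $J^\pi$ for the discounted cost of a policy $\pi$ and $J^*$ for the optimal cost. For a table $J$, the *backup* of an action is

$$Q_J(s,a)=c(s,a)+\gamma\sum_{s'}P(s'\mid s,a)J(s').$$

Given a step size $\alpha\in(0,1]$, the actor and critic updates at $s$ are

$$\mathsf A:\ \pi(s)\leftarrow\arg\min_a Q_J(s,a),\qquad \mathsf C:\ J(s)\leftarrow(1-\alpha)J(s)+\alpha Q_J(s,\pi(s)).$$

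Ties may be broken by any rule that does not look into the future. The classical algorithm has $\alpha=1$.

### 2.2 Random Update Orders

Let $\nu$ be a distribution on the four *words* $\mathsf A,\mathsf C,\mathsf{AC},\mathsf{CA}$, each executed from left to right.

> **Algorithm 1: Asynchronous policy iteration in random order**
>
> Input: $J_0\in[0,H]^n$, $\pi_0$, $\alpha$, $\nu$. For $k=0,1,\dots$:
> 1. Draw a uniformly random state $s$ and, independently, a word $w\sim\nu$.
> 2. Execute $w$ at $s$ to obtain $(J_{k+1},\pi_{k+1})$.

Let $p_A$ and $p_C$ be the probabilities that the word contains $\mathsf A$ and $\mathsf C$, and assume that both are positive. The words $\mathsf C$ and $\mathsf{CA}$ are *stale*, because they evaluate an action chosen at an earlier visit. Put

$$\sigma=\nu(\mathsf C)+\nu(\mathsf{CA}).$$

Let $\tau_\varepsilon=\min\{k:\|J_k-J^*\|_\infty\le\varepsilon\}$. Let $T(n,\varepsilon)$ be the supremum of $\mathbb E\tau_\varepsilon$ over $n$-state MDPs, initializations, and tie-breaking rules. Unless stated otherwise, asymptotic notation treats $\gamma,\alpha,\nu,\varepsilon$ as constants.

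## 3 An MDP That Sustains Its Own Errors

Throughout this section, $\gamma>1/2$ and $\sigma>0$. The MDP consists of $m$ *units* of constant size. In a small fraction of the units, the random order happens to imitate a malicious one and produces a very large error. Such a unit makes itself look cheap to other states, while units without a large error look expensive. Actors therefore select the units that hold large errors, and stale critic updates copy those errors before the actors can react.

### 3.1 Parameterization by Backups

There is an absorbing state $\bot$ of cost zero, whose table entry stays at zero. We specify an action by its backup $c+\sum_{s'}w(s')J(s')$, where $c,w\ge0$ and $\sum w\le\gamma$. The action has cost $c$, moves to $s'$ with probability $w(s')/\gamma$, and otherwise moves to $\bot$. We allow costs above one and rescale at the end, since the algorithm commutes with rescaling.

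### 3.2 The Amplifier

Put $\rho=\gamma+\frac12\in(1,2\gamma)$. Choose an integer $L\ge1$ with $2\gamma(1-(1-\alpha)^L)>\rho$. Then choose $K_0$ so large that

$$\gamma K_0\ge6L,\qquad \bigl(1-(1-\alpha)^L\bigr)(2\gamma K_0-6L)\ge\rho K_0. \tag{1}$$

Let $K_j=\rho^jK_0$. An amplifier with input state $f$ is defined recursively.

- At depth $0$, it is one state with the single backup $\gamma J(f)$.
- At depth $j+1$, it consists of $L+1$ disjoint amplifiers of depth $j$, all with input $f$, and a new output state. If their outputs are $x_0,\dots,x_L$, the new state has a *main* action with backup $\gamma J(x_0)$ and $L$ *decoys* with backups
$$\gamma K_j-6(L+1-i)+\gamma J(x_i),\qquad i=1,\dots,L.$$

An error at $x_0$ makes the actor accept a costly decoy, and a later error at the decoy is added to that cost. This doubling is the mechanism behind the examples of [2], and a related one appears in [14].

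### 3.3 Units

The constants $K,K',\beta,M,N$ are fixed in Table 1 below. Each unit $v$ contains:

- a *feeder* $f$;
- an amplifier with input $f$ and output $u$, whose depth $j$ is the smallest with $K_j\ge K'$;
- $N$ *bank* states, each with the single backup $\frac12J(u)$;
- $N$ *guards*.

Let $B_v$ and $G_v$ be the averages of $J$ over the bank and over the guards of $v$.

Feeders and guards are called *probes*. Each probe has $M$ *source* units $v_1,\dots,v_M$ and $2M$ private single-action states, called *relays*. Relay $y_i$ has backup $\frac12B_{v_i}$, and relay $z_i$ has the constant backup $K/2$. The actions of a probe in unit $v$ are:

| Action | Backup |
|---|---|
| quit | $8$ |
| link $i$, for $1\le i\le M$ | $1+\frac16G_{v_i}+\frac16J(y_i)+I$ |
| start $i$, for $1\le i\le M$ | $\frac16J(z_i)+I$ |

Here $I=\beta B_v$ for a guard and $I=0$ for a feeder. Since $\beta\le1/6$, the weights sum to at most $1/2<\gamma$. The start actions supply the first errors when $J_0=0$.

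We call the choice of all sources the *wiring*, and select it by the probabilistic method. Using redundancy and random wiring to preserve a signal follows the theory of reliable computation with noisy components [15, 16].

## 4 Theoretical Analysis

We first show that rare orders amplify errors, then that probes copy them, and then that this recreates the conditions for the next copy. Section 4.4 combines the three steps.

Give each state an independent rate-one Poisson clock whose points are marked by independent words from $\nu$. The resulting sequence of updates has the law of Algorithm 1. *Round* $t$ is the interval $[3t,3t+3)$. It is divided into three *slots* of length one, and also into *cells* of length $1/(2U)$. A state is *refreshed* in an interval if it receives a word containing $\mathsf A$ and, later in the interval, at least $R$ words containing $\mathsf C$.

We start from $J_0=0$, so $0\le J\le U$ at all times.

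**Table 1: Constants, in the order in which they are chosen. None depends on $m$.**

| Constant | Choice |
|---|---|
| $\phi$ | $p_A\,\sigma\,(1-e^{-p_C})\,e^{-4}$ |
| $K$ | $\alpha^2K/12\ge\max\{2K_0,\ 80/\phi\}$ |
| $\beta,\ K'$ | $\beta=e^{-6}/(K+2)$ and $K'=36/(\alpha\beta)$ |
| $U$ | an integer at least $H$ times the largest cost |
| $R$ | a positive integer with $(1-\alpha)^RU\le1-\gamma$ |
| $\ell,\ D$ | a state is refreshed within $\ell$ rounds with probability at least $1-\frac1{6U}$, and $D=3\ell+4$ |
| $\chi,\ q$ | the positive probabilities defined in Sections 4.2 and 4.3 |
| $\delta,\ M,\ \eta$ | $\delta=16^{-8/q}$, $(1-q\chi/4)^M\le\delta/2$, and $\eta=\delta/(2M)$ |
| $N$ | $N\ge12/\eta$, $e^{-\phi N/8}\le\eta/6$, and $(4U+U^2)/N\le\eta/(72U)$ |

### 4.1 Error Amplification

**Lemma 4.1 (Amplifier).** There are two fixed finite sequences of updates inside an amplifier, using only words in the support of $\nu$, with the following effects.

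(a) If the *reset sequence* is executed while $J(f)\le6$, every amplifier state ends with $J\le6$.

(b) If every amplifier state has $J\le6$ and the *raising sequence* is then executed while $J(f)\ge2K_0$, it ends with $J(u)\ge K'$.

The proof is in Appendix A.

**Remark.** The gain is arbitrarily large, but it occurs with very small probability. To benefit from it, other states must locate the units in which it has occurred.

### 4.2 Error Propagation

**Definition 4.2 (Lit and sound units).** A unit is *lit* in round $t\ge D$ if:

- $B\le6$ throughout round $t-2\ell-2$; and
- throughout round $t$, we have $G\le12$, $J(u)\ge K'$, and at least $N/2$ guards use quit.

A unit is *sound* in round $t$ if:

- $G$ increases by at most $1$ over every subinterval of the round's first cell; and
- either $G>18$ throughout slot 1, or $B\ge K$ throughout the round.

Let $W_t$ be the set of lit units and $X_t$ the set of units that are not sound.

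For $t\ge D$, a relay $y_i$ is *held* for round $t$ if it receives at least $R$ critic updates in round $t-2\ell-2$, and no update from the end of that round to the end of slot 1 of round $t$. Let $\chi$ be the minimum of $e^{-3D}$ and the probability of this event.

Given sets of units $W,X$, a probe is *$(W,X)$-ready* in round $t\ge D$ if none of its sources lies in $X$ and some source $v_i\in W$ has its relay $y_i$ held. It is *ready* if it is $(W_t,X_t)$-ready. In a round $t<D$, a probe is *ready* if one of its relays $z_i$ receives no update before time $3D$.

The *virtual clock* of a probe records the updates received by the relay of its current action. While that action is quit, it records those of $z_1$. Appendix D shows that the virtual clocks and the clocks of all non-relay states are independent marked Poisson processes.

A probe is *triggered* in round $t$ if:

- in slot 1 it receives exactly one word, which contains $\mathsf A$;
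- in slot 2 it receives none, and its virtual clock shows a word containing $\mathsf C$;
- in slot 3 it receives exactly one word, which is stale; and
- in slot 1 of round $t+1$ it receives none.

This event has probability $\phi$.

**Lemma 4.3 (Copying an error).** Suppose that a probe is ready in round $t$.

(a) If it is triggered in round $t$ and $I\le1$ throughout slot 1, then its value is at least $\alpha^2K/12$ throughout slot 1 of round $t+1$.

(b) If it is a feeder, is refreshed in the first cell of round $t$, and has a silent virtual clock in that cell, then its value is at most $6$ at the end of the cell.

The proof is in Appendix B.

**Remark.** The probability $\phi$ does not depend on $K$. However rare the large errors are, the actor finds one, and the critic then copies it with a fixed probability. This is why $K$ can be chosen after $\phi$.

### 4.3 Error Regeneration

A unit is *steady* in round $t\ge1$ if it meets the first condition for soundness and

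$$B(\tau')\ge e^{-6}B(\tau)-2\quad\text{for all times }\tau\le\tau'\text{ in rounds }t-1\text{ and }t. \tag{2}$$

A unit is *lucky* in round $t\ge D$ if the following two events occur.

**(L1)** During rounds $t-D,\dots,t$, its feeder and amplifier receive only the following updates.

- In the first cell of round $t-D$, the feeder is refreshed and its virtual clock is silent.
- In the rest of that round, the amplifier receives the reset sequence.
- In round $t-D+1$, the feeder is triggered.
- In round $t-2\ell-1$, the amplifier receives the raising sequence.

**(L2)** In each of the following groups, all but at most $N/U$ states are refreshed in the stated interval:

- the bank, in rounds $t-3\ell-2,\dots,t-2\ell-3$;
- the bank, in rounds $t-2\ell,\dots,t-\ell-1$;
- the guards, in rounds $t-\ell,\dots,t-1$.

Let $2q$ be the probability of (L1). It is positive, at most $\phi$, and independent of $M,N,m$.

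**Lemma 4.4 (Regeneration).**

(a) If a unit is steady in round $t$, and at least $\phi N/4$ of its guards are both ready and triggered in round $t-1$, then it is sound in round $t$.

(b) If a unit is lucky in round $t$, and its feeder is ready in rounds $t-D$ and $t-D+1$, then it is lit in round $t$.

The proof is in Appendix C.

Call a set of probes *sparse* if it contains at most $qm/8$ feeders, and at most $\eta m/3$ units have more than $\phi N/4$ guards in it.

**Lemma 4.5 (Typical rounds).** There is a wiring such that, for every $\pi_0$, every tie-breaking rule, and every round $t$, the following hold with probability $1-e^{-\Omega(m)}$, uniformly in $t$.

- **(E1)** If $t<D$, the probes that are not ready form a sparse set. If $t\ge D$, then for all $W,X$ with $|W|\ge qm/4$ and $|X|\le\eta m$, the probes that are not $(W,X)$-ready form a sparse set.
- **(E2)** At most $\eta m/3$ units have fewer than $\phi N/2$ triggered guards.
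- **(E3)** If $t\ge1$, at most $\eta m/3$ units are not steady.
- **(E4)** If $t\ge D$, at least $qm/2$ units are lucky.

The proof is in Appendix D.

### 4.4 Convergence Time

**Theorem 4.6 (Exponential lower bound).** Fix $\gamma\in(\frac12,1)$, $\alpha\in(0,1]$, and $\nu$ with $\sigma>0$. There are constants $c,C,\varepsilon_0>0$ such that, for every sufficiently large $n$, some $n$-state MDP has the following properties.

Its costs lie in $[0,1]$, and it has at most $C$ actions per state and $C$ successors per action. From $J_0=0$, for every $\pi_0$ and every tie-breaking rule, Algorithm 1 satisfies, with probability at least $1-e^{-cn}$,

$$\frac1n\sum_s|J_k(s)-J^*(s)|\ge\varepsilon_0\qquad\text{for all }k\le e^{cn},$$

$$\frac1n\sum_s\bigl(J^{\pi_k}(s)-J^*(s)\bigr)\ge\varepsilon_0\qquad\text{for all }Cn\le k\le e^{cn}.$$

The proof is in Appendix E. The next proposition collects the matching upper bounds. Its arguments are classical in substance [2, 3, 6, 9], and we include them to show that Theorem 4.6 is sharp.

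**Proposition 4.7 (Upper bounds).** Fix $\varepsilon\in(0,1)$.

(a) If $\sigma=0$ or $\gamma<1/2$, then $T(n,\varepsilon)=\Theta(n\log n)$.

(b) In all cases $T(n,\varepsilon)\le e^{O(n\log n)}$. If $\nu(\mathsf{AC})>0$, then $T(n,\varepsilon)\le e^{O(n)}$.

(c) For every $\gamma$ and $\nu$ there is $c_0>0$ such that the step size $\alpha=c_0/\log n$ gives $\tau_\varepsilon=O(n\log^2n)$ with probability $1-O(1/n)$.

The proof is in Appendix F.

## 5 Comparison of Update Orders

Table 2 applies these results to four natural schedules.

**Table 2: $T(n,\varepsilon)$ for fixed $\alpha\in(0,1]$, fixed $p\in(0,1)$, and sufficiently small fixed $\varepsilon$.**

| Schedule | $\gamma<1/2$ | $\gamma>1/2$ |
|---|---|---|
| Actor first: always $\mathsf{AC}$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| Critic first: always $\mathsf{CA}$ | $\Theta(n\log n)$ | between $e^{\Omega(n)}$ and $e^{O(n\log n)}$ |
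| Separate updates: $\mathsf A$ with probability $p$, otherwise $\mathsf C$ | $\Theta(n\log n)$ | between $e^{\Omega(n)}$ and $e^{O(n\log n)}$ |
| Random improvement: $\mathsf{AC}$ with probability $p$, otherwise $\mathsf C$ | $\Theta(n\log n)$ | $e^{\Theta(n)}$ |

The first two rows perform the same operations equally often, and in both of them the actor and critic alternate at every state. The third row shows that no fixed ratio of actor updates to critic updates is safe. The last row uses the coin flip of [9]. It shows that asynchronous value iteration can become exponentially slow if it reuses a cached greedy action on any fixed fraction of its steps.

## 6 Conclusions and Limitations

Randomizing the order does not give asynchronous policy iteration a polynomial convergence guarantee. For a constant step size and a discount factor above $1/2$, the only schedules of Algorithm 1 with such a guarantee are those in which every critic update immediately follows an actor update at the same state.

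The result concerns the worst case. Its constants are far too large for simulation, and we report no experiments. The construction uses stochastic transitions and a number of actions that depends on $\gamma,\alpha,\nu$. We do not settle the boundary $\gamma=1/2$, deterministic or two-action MDPs, gradient-based actors, or step sizes between $c_0/\log n$ and a constant.

## References

[1] M. L. Puterman and M. C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 1978.

[2] R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems. Technical Report NU-CCS-93-11, Northeastern University, 1993.

[3] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[4] D. P. Bertsekas and H. Yu. Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research*, 2012.

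[5] V. R. Konda and V. S. Borkar. Actor-critic-type learning algorithms for Markov decision processes. *SIAM Journal on Control and Optimization*, 1999.

[6] S. Bhatnagar, V. S. Borkar, and S. Guin. Actor-critic or critic-actor? A tale of two time scales. *IEEE Control Systems Letters*, 2023.

[7] I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.

[8] S. Labbi, P. Mangold, D. Tiapkin, and E. Moulines. Refined analysis of entropy-regularized actor-critic. arXiv:2605.24357, 2026.

[9] D. P. Bertsekas. *Abstract Dynamic Programming*, 3rd edition. Athena Scientific, 2022.

[10] J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.

[11] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

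[12] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.

[13] Z. Xie and S. Song. The actor-critic update order matters for PPO in federated reinforcement learning. arXiv:2506.01261, 2025.

[14] Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. How to combine tree-search methods in reinforcement learning. *AAAI*, 2019.

[15] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

[16] N. Pippenger. On networks of noisy gates. *FOCS*, 1985.

# Appendices

We repeatedly use two consequences of $0\le J\le U$.

- **(F1)** After $R$ consecutive critic updates at $s$ with backups at most $x$, we have $J(s)\le x+(1-\gamma)$. This persists while later critic updates use backups at most $x$.
- **(F2)** After one critic update at $s$ with backup at least $x\ge0$, we have $J(s)\ge\alpha x$. This persists while later critic updates use backups at least $x$.

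Almost surely, no update falls on a cell boundary. A bound that holds throughout an interval therefore applies both just before and just after each update in it.

## A Proof of Lemma 4.1

Fix a supported word $w_A$ containing $\mathsf A$ and a supported stale word $w_S$. No amplifier state is its own successor, so updating it leaves its backups unchanged.

**(a)** Visit the states in order of increasing depth, and apply $w_A$ followed by $R$ copies of $w_S$ at each. By induction, the smallest backup of the visited state is at most $6\gamma$. After $w_A$, its action is a minimizer and remains one during the visit. By (F1), its value becomes at most $6\gamma+1-\gamma\le6$.

**(b)** We construct by induction a sequence that raises the output of a depth-$j$ amplifier to at least $K_j$. At depth $0$, apply $w_S$ exactly $L$ times. By (1), the value becomes at least $(1-(1-\alpha)^L)\,2\gamma K_0\ge K_0$.

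At depth $j+1$, raise $x_0$ and apply $w_A$ at the output. Then, for $i=1,\dots,L$, raise $x_i$ and apply $w_S$ at the output. The subamplifiers are disjoint, so each keeps $J\le6$ until it is raised.

Once $x_0$ is raised, the main action has backup at least $\gamma K_j$. A raised decoy has backup at least $2\gamma K_j-6L\ge\gamma K_j$. An unraised decoy $i$ has backup in

$$\bigl[\gamma K_j-6(L+1-i),\ \gamma K_j-6(L-i)\bigr).$$

Hence the first unraised decoy, if there is one, is the unique minimizer.

If $w_S=\mathsf C$, all $L$ stale words evaluate decoy $1$. If $w_S=\mathsf{CA}$, the $i$-th evaluates decoy $i$. In both cases the evaluated decoy has already been raised. The final value is therefore at least

$$\bigl(1-(1-\alpha)^L\bigr)(2\gamma K_j-6L)\ge\rho K_j=K_{j+1},$$

by (1) and $K_j\ge K_0$. ∎

## B Proof of Lemma 4.3

Suppose that the actor is updated during slot 1 at a time when $I\le1$. We claim that it selects a link or start action with backup at most $4+I$, and that the relay of this action has backup at least $K/2$ throughout round $t$.

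If $t<D$, some $z_i$ still has value zero. Its start action has backup $I$, which is smaller than the backups of quit and of all links. A start action is thus selected, and its relay has backup $K/2$.

If $t\ge D$, take a lit source $v_i$ whose relay is held. The backup of $y_i$ was at most $3$ throughout round $t-2\ell-2$. By (F1) and the definition of held, $J(y_i)\le6$ throughout slot 1 of round $t$. Link $i$ therefore has backup at most

$$1+\tfrac{12}6+\tfrac66+I=4+I<8.$$

So quit is not selected. If a start action is selected, the claim holds. If link $j$ is selected, then $1+G_{v_j}/6\le4$, so $G_{v_j}\le18$ at that moment. Every source of a ready probe is sound. Thus $B_{v_j}\ge K$ throughout round $t$, which proves the claim.

**(a)** The action selected in slot 1 is retained until the critic update in slot 3. Its relay receives a critic update in slot 2. By (F2), the relay has value at least $\alpha K/2$ for the rest of the round. The stale word in slot 3 thus uses a backup of at least $\alpha K/12$ and leaves the probe with value at least $\alpha^2K/12$. The probe is not updated again before the end of slot 1 of round $t+1$.

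**(b)** Here $I=0$, so each action selected during the cell has backup at most $4$ when selected. While it remains selected in the cell, its relay is not updated. If it is a link, then $t\ge D$ and its source is sound, so the source's guard average rises by at most $1$. Every critic update after the first actor update in the cell therefore uses a backup of at most $5$. Now apply (F1). ∎

## C Proof of Lemma 4.4

**(a)** The first condition for soundness is part of steadiness. For the second, suppose that $B<K$ at some time in round $t$. By (2), $B\le e^6(K+2)=1/\beta$ throughout round $t-1$. Every guard of the unit then has $I\le1$ in that round.

Lemma 4.3(a) applies to at least $\phi N/4$ guards, and the other guards have nonnegative values. Hence, throughout slot 1 of round $t$,

$$G\ge\frac\phi4\cdot\frac{\alpha^2K}{12}\ge20>18.$$

**(b)** By Lemma 4.3(b), $J(f)\le6$ from the end of the first cell of round $t-D$ to the end of that round. By Lemma 4.1(a), every amplifier state then has value at most $6$. These values are unchanged until round $t-2\ell-1$.

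During the first interval in (L2) and during round $t-2\ell-2$, the bank's backups are thus at most $3$. By (F1), the refreshed bank states have value at most $4$ throughout round $t-2\ell-2$. The others contribute at most $(N/U)\cdot U/N=1$ to $B$. So $B\le6$ throughout that round.

By Lemma 4.3(a), the trigger in round $t-D+1$ gives $J(f)\ge2K_0$. The feeder receives no further update through round $t$. Lemma 4.1(b) then gives $J(u)\ge K'$ throughout rounds $t-2\ell,\dots,t$.

At least half of the bank is refreshed in the second interval in (L2). By (F2), $B\ge\alpha K'/4$ throughout rounds $t-\ell,\dots,t$. In these rounds every guard has $I\ge\beta\alpha K'/4=9$, so quit is its unique minimizer.

Each guard refreshed in the third interval therefore uses quit throughout round $t$, and has value at most $9$ by (F1). There are at least $N/2$ such guards, and the others contribute at most $1$ to $G$. Thus $G\le12$, and the unit is lit. ∎

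## D Proof of Lemma 4.5

**Virtual clocks.** Condition on the wiring, on any randomness used for ties, and on all clocks of non-relay states. The update times of the probes are now deterministic. Between two consecutive such times, each virtual clock follows one relay, whose identity is determined by the past. Different probes have disjoint sets of relays.

Conditional on the past, the virtual clocks on this interval are therefore independent rate-one Poisson processes with marks from $\nu$. Concatenating the intervals shows that their joint law is that of independent marked Poisson processes. This law does not depend on the conditioning, so they are also independent of the non-relay clocks.

**(E1).** Choose every source of every probe independently and uniformly from the $m$ units. Fix $t\ge D$ and sets $W,X$ of the stated sizes. Over the wiring and the actual relay clocks, probes fail to be $(W,X)$-ready independently, each with probability at most

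$$M\eta+(1-q\chi/4)^M\le\delta.$$

The probability that more than $qm/8$ feeders fail is at most $2^m\delta^{qm/8}=8^{-m}$.

Since $q\le\phi$, a given unit has more than $\phi N/4$ failing guards with probability at most $2^N\delta^{\phi N/4}\le2^{-N}$. The probability that more than $\eta m/3$ units do so is at most $2^m2^{-N\eta m/3}\le8^{-m}$.

There are at most $4^m$ pairs $(W,X)$, so (E1) fails with probability at most $2^{1-m}$. Some fixed wiring attains this bound over the relay clocks alone. For a fixed wiring, the probability is the same for every $t\ge D$, by stationarity of the clocks. It does not involve $\pi_0$ or the tie-breaking rule. We fix such a wiring.

For $t<D$, probes fail to be ready independently with probability $(1-e^{-3D})^M\le\delta$, whatever the wiring. The same estimates apply.

**(E2).** Guards are triggered independently with probability $\phi$. A unit has fewer than $\phi N/2$ triggered guards with probability at most $e^{-\phi N/8}\le\eta/6$. A Chernoff bound over the units gives (E2).

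**(E3).** Rounds $t-1$ and $t$ contain $12U$ cells. Fix one, with left endpoint $\tau_0$. Call a unit *exceptional* for this cell if its bank or its guards receive more than $N/U$ updates in the cell, or if

$$\frac1N\sum_{b\text{ in the bank}}J_{\tau_0}(b)\,\mathbf 1\{b\text{ has no update in }(\tau_0,\tau_0+6]\}<e^{-6}B(\tau_0)-1. \tag{3}$$

Here $J_{\tau_0}$ is the table at time $\tau_0$. Conditional on the history up to $\tau_0$, these events are independent across units. Each update count is Poisson with mean $N/(2U)$. The left side of (3) has mean $e^{-6}B(\tau_0)$ and variance at most $U^2/N$. By Chebyshev's inequality, a unit is exceptional with probability at most

$$\frac{4U+U^2}{N}\le\frac{\eta}{72U}.$$

With probability $1-e^{-\Omega(m)}$, each cell has at most $\eta m/(36U)$ exceptional units. In total there are then at most $\eta m/3$.

Consider a unit that is exceptional for no cell. An update changes $B$ or $G$ by at most $U/N$, so each varies by at most $1$ within a cell. Let $\tau\le\tau'$ be as in (2), and let $\tau_0$ begin the cell containing $\tau$. Since values are nonnegative, $B(\tau')$ is at least the left side of (3). Therefore

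$$B(\tau')\ge e^{-6}B(\tau_0)-1\ge e^{-6}B(\tau)-2,$$

and the unit is steady.

**(E4).** By Markov's inequality and the choice of $\ell$, each of the three requirements in (L2) fails with probability at most $1/6$. So (L2) has probability at least $1/2$. The events (L1) and (L2) involve disjoint sets of virtual and non-relay clocks, as do the events of different units. Units are therefore lucky independently, each with probability at least $q$. A Chernoff bound gives (E4). ∎

## E Proof of Theorem 4.6

Let $n_0$ be the number of states in a unit, including its relays. Take $m=\lfloor(n-1)/n_0\rfloor$ units, and pad the MDP to $n$ states with copies of $\bot$. The numbers of actions per state and of successors per action do not depend on $m$.

By Lemma 4.5 and a union bound, there is $c_1>0$ such that (E1)–(E4) hold in all rounds $t\le e^{c_1m}$ with probability $1-e^{-\Omega(m)}$. We work on this event.

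**The errors persist.** We prove by induction that, in each of these rounds, the probes that are not ready form a sparse set. For $t<D$ this is (E1). Let $t\ge D$.

Apply the induction hypothesis and (E2) in round $t-1$, and (E3) in round $t$. All but $\eta m$ units are then steady in round $t$ and have at least $\phi N/4$ guards that are both ready and triggered in round $t-1$. Lemma 4.4(a) gives $|X_t|\le\eta m$.

By (E4), at least $qm/2$ units are lucky. By the induction hypothesis, at most $2\cdot qm/8$ of them have a feeder that is not ready in round $t-D$ or $t-D+1$. Lemma 4.4(b) gives

$$|W_t|\ge qm/4. \tag{4}$$

Since (E1) holds for all admissible pairs simultaneously, it applies to $(W_t,X_t)$. This completes the induction.

**The iterates are suboptimal.** Consider the policy that uses link $1$ at every probe and the main action at every amplifier state of positive depth. From a state other than a relay $z_i$, it never reaches such a relay. On these states, its Bellman operator maps the constant table $2$ to a table at most $2$. Indeed, a probe has cost $1$ and total weight at most $1/2$ on states other than $\bot$, and all other costs are zero. Here the entry at $\bot$ is kept at zero. Hence $J^*\le2$ everywhere except at the relays $z_i$, where $J^*=K/2$.

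In a round $t<D$, at least $m/2$ feeders are ready. Each has a relay $z_i$ with $J=0$, whose error is $K/2\ge1$.

In a round $t\ge D$, every lit unit has $J(u)-J^*(u)\ge K'-2\ge1$ throughout the round. It also has a guard that uses quit, where $J^\pi-J^*\ge8-2=6$.

By (4), the average critic error is at least $qm/(4n)$ at all times considered. The same bound holds for the average policy loss from time $3D$ on. Since $m/n$ is bounded below, dividing all costs by the largest one gives a constant $\varepsilon_0>0$.

**Return to discrete time.** The number of updates by time $\tau$ is Poisson with mean $n\tau$. With probability $1-e^{-\Omega(n)}$, there are fewer than $6Dn$ updates by time $3D$ and at least $e^{c_1m}$ updates in the rounds considered. The theorem follows for suitable $c$ and $C$. ∎

## F Proof of Proposition 4.7

Put $\kappa=1-\alpha(1-\gamma)$. Suppose that every critic update in some period uses a backup within $\iota$ of the smallest backup at its state. If $\|J-J^*\|_\infty\le\iota H+x$ with $x\ge0$, such a backup is within $\iota H+\gamma x$ of $J^*(s)$. The updated entry is then within $\iota H+\kappa x$ of $J^*(s)$. Once every state has received a critic update,

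$$\|J-J^*\|_\infty\le\iota H+\kappa x. \tag{5}$$

**(a)** If $\sigma=0$, then (5) applies with $\iota=0$. Updating every state takes $O(n\log n)$ iterations in expectation, and a constant number of repetitions suffices.

Now let $\gamma<1/2$. Suppose that from some time on,

$$-(1-2\gamma)x\le J-J^*\le x.$$

This holds initially with $x=H/(1-2\gamma)$, because $J\in[0,H]^n$ always. Any action selected after this time satisfies

$$0\le Q_{J^*}(s,\pi(s))-J^*(s)\le\gamma x+\gamma(1-2\gamma)x.$$

Once every state has received an actor update, every backup that is used therefore differs from $J^*(s)$ by a number in $[-\gamma(1-2\gamma)x,\ \gamma'x]$. Here

$$\gamma'=2\gamma+\gamma(1-2\gamma)=1-(1-\gamma)(1-2\gamma)\in(\gamma,1).$$

Once every state has subsequently received a critic update, the supposed bounds hold forever with $x$ replaced by $(1-\alpha(1-\gamma'))x$. Again, a constant number of periods of expected length $O(n\log n)$ suffices.

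For the lower bound, take $n$ absorbing states of cost $1$ and $J_0=0$. Every state must be visited, which takes $\Omega(n\log n)$ iterations in expectation.

**(b)** If $\nu(\mathsf{AC})>0$, the next $n$ iterations visit each state once with the word $\mathsf{AC}$ with probability $\nu(\mathsf{AC})^n\,n!/n^n=e^{-O(n)}$. By (5), a constant number of consecutive such sweeps reaches accuracy $\varepsilon$ from any configuration. Hence $T(n,\varepsilon)\le e^{O(n)}$.

In general, at least one of the pairs $(\mathsf{AC},\mathsf{AC})$, $(\mathsf{CA},\mathsf{CA})$, $(\mathsf A,\mathsf C)$ consists of supported words. Apply such a pair $r$ times in a row at one state $s$. After at most one initial critic update, this performs at least $r$ critic updates, all using the smallest backup.

Let $x$ bound the errors at the other states, and let $y$ be the absolute error at $s$. Each of these updates gives $y'\le(1-\alpha)y+\alpha\gamma\max\{x,y\}$, and hence $(y'-\gamma x)_+\le\kappa(y-\gamma x)_+$. The block thus ends with $y\le\gamma x+\kappa^rH$.

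Choose $r$ with $\kappa^rH\le(1-\gamma)\varepsilon/2$. One block at each state then reduces any error bound $x\ge\varepsilon$ to $(1+\gamma)x/2$. So a prescribed sequence of $O(n)$ iterations reaches accuracy $\varepsilon$ from every configuration. It occurs with probability $e^{-O(n\log n)}$, which proves the bound.

**(c)** Divide the iterations into blocks of length $\lceil C_1n\log n\rceil$. For a large constant $C_1$, Chernoff bounds show that the following holds with probability $1-O(1/n)$. In each of the first $n$ blocks, every state receives an actor update, a critic update, and at most $3C_1\log n$ words in total.

From the second block on, every evaluated action was greedy at some time in the current or the previous block. Since then, each entry of $J$ has moved by at most $6C_1\alpha H\log n=6C_1c_0H$. Thus (5) applies to each such block with $\iota=12C_1c_0H$.

Choose $c_0$ so that $\iota H\le\varepsilon/2$. Then $O(1/\alpha)=O(\log n)$ blocks reach accuracy $\varepsilon$. ∎
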